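# A Short Proof of the High-SNR Asymptotics of ML and MAP Detection for Multidimensional Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a fixed finite constellation with fixed positive symbol probabilities, used over an additive white Gaussian noise channel of any dimension. Alvarado, Agrell, and Brännström determined the high signal-to-noise ratio asymptotics of its symbol error probability (SEP) and bit error probability (BEP), under both maximum a posteriori (MAP) and maximum likelihood (ML) symbol detection. We give a short proof of their theorem that treats all four cases together. A pairwise comparison can overcount errors only where the transmitted symbol scores lowest among three symbols. There its score is at most the geometric mean of the three scores, which is a multiple of a Gaussian density and can be integrated at once. The same argument shows that, for $M$ points with minimum distance $d$ and any noise variance $\sigma^2$, the union bound exceeds the error probability by at most $(M-1)(M-2)e^{-d^2/(6\sigma^2)}$. The constant $1/6$ cannot be increased in general.

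## I. Introduction

The symbol error probability (SEP) and bit error probability (BEP) of a constellation on the additive white Gaussian noise (AWGN) channel seldom have closed forms. Bounds on the SEP go back to Gilbert [1]. At high signal-to-noise ratio (SNR), it is customary to keep only the minimum-distance terms of the union bound. To justify this, one needs a matching lower bound.

For the SEP with equally likely symbols and maximum likelihood (ML) detection, asymptotically tight lower bounds appear in [2]–[4]. For nonuniform symbols, a nearest-neighbor approximation of the ML SEP is given in [5], and Bonferroni-type bounds for maximum a posteriori (MAP) detection are given in [6]. One-dimensional constellations are treated in [7]. The general theorem is due to Alvarado, Agrell, and Brännström [8]. It covers the SEP and BEP of both detectors, for any fixed finite constellation with fixed positive symbol probabilities. More recently, Zlatanov [9] quotes this theorem and proves a uniform version for the ML SEP of equally likely, equal-energy codewords.

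The lower bound in [8] is geometric. A hypercube of noise-dependent size is placed between each pair of nearest neighbors. For small enough noise, it is shown to meet the two corresponding decision regions and no others, and the channel density is then integrated over part of it.

In this paper, we prove the theorem of [8] without that construction. Suppose that symbol $i$ is sent, and that symbol $j$ scores at least as high as $i$ but is not the decision. Then, ties aside, a third symbol $k$ scores higher still, so the scores satisfy

$$
g_i\le (g_i\,g_j\,g_k)^{1/3}.
$$

The integral of the right-hand side is at most a constant times $e^{-d^2/(6\sigma^2)}$, where $d$ is the minimum distance and $\sigma^2$ is the noise variance. The error probability has exponential order $e^{-d^2/(8\sigma^2)}$. The theorem follows because $1/6>1/8$.

The ingredients are classical. Correcting the union bound by overlaps is the idea behind Bonferroni's inequalities. The integrated geometric mean of several densities is Matusita's affinity [10], which extends the Bhattacharyya coefficient and is also used in list decoding [11]. Our contribution is to apply it to each transition probability, which reduces the proof of the theorem in [8] to a few lines.

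Section II sets up the model, and Section III gives the one lemma that is needed. Section IV contains the theorem, a discussion, and examples, and Section V concludes. The proofs are in the Appendices.

## II. Preliminaries

### A. System Model

We follow the model and most of the notation of [8]. The channel is $\boldsymbol Y=\boldsymbol X+\boldsymbol Z$ in $\mathbb R^N$. The noise $\boldsymbol Z$ is independent of $\boldsymbol X$ and has independent zero-mean Gaussian components of variance $\sigma^2$. For every $\boldsymbol x\in\mathbb R^N$, let

$$
f(\boldsymbol y|\boldsymbol x)=\frac{1}{(2\pi\sigma^2)^{N/2}}\exp\left(-\frac{\|\boldsymbol y-\boldsymbol x\|^2}{2\sigma^2}\right). \tag{1}
$$

The input takes $M\ge2$ distinct values $\boldsymbol x_1,\dots,\boldsymbol x_M$ with probabilities $p_1,\dots,p_M>0$. The points and the probabilities stay fixed as $\sigma$ varies. We write $\delta_{ij}=\|\boldsymbol x_i-\boldsymbol x_j\|$ and $d=\min_{i\ne j}\delta_{ij}$.

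For the BEP, $M=2^m$ and the points carry distinct $m$-bit labels. The receiver outputs the label of the detected symbol. The Hamming distance between the labels of $\boldsymbol x_i$ and $\boldsymbol x_j$ is $\gamma_{ij}$.

Both detectors select a symbol with the largest *score*

$$
g_i(\boldsymbol y)=q_i f(\boldsymbol y|\boldsymbol x_i),\qquad
q_i=\begin{cases}p_i,&\text{for MAP},\\ 1,&\text{for ML}.\end{cases} \tag{2}
$$

The decision regions are therefore

$$
\mathcal R_j=\{\boldsymbol y: g_j(\boldsymbol y)\ge g_k(\boldsymbol y)\text{ for all }k\}. \tag{3}
$$

Ties occur only on finitely many hyperplanes, so the way they are broken does not matter.

### B. Error Probability

The probability of deciding on $\boldsymbol x_j$ when $\boldsymbol x_i$ is sent is

$$
T_{ij}(\sigma)=\int_{\mathcal R_j}f(\boldsymbol y|\boldsymbol x_i)\,\mathrm d\boldsymbol y. \tag{4}
$$

The four error probabilities of interest all have the form

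$$
P(\sigma)=\sum_i p_i\sum_{j\ne i}h_{ij}\,T_{ij}(\sigma), \tag{5}
$$

with $h_{ij}$ as in Table I. In every case, $0<h_{ij}=h_{ji}\le1$ for $i\neq j$.

**Table I.** The four cases of (5). The last column is used in Section IV.

| $P(\sigma)$ | $q_i$ | $h_{ij}$ | $w_{ij}=\sqrt{q_j/q_i}$ |
|---|---|---|---|
| SEP, MAP | $p_i$ | $1$ | $\sqrt{p_j/p_i}$ |
| SEP, ML | $1$ | $1$ | $1$ |
| BEP, MAP | $p_i$ | $\gamma_{ij}/m$ | $\sqrt{p_j/p_i}$ |
| BEP, ML | $1$ | $\gamma_{ij}/m$ | $1$ |

We write $a\sim b$ when $a/b\to1$. The only outside result used in the proofs is the standard estimate of the Gaussian tail [12, Sec. VII.1],

$$
Q(x)=\frac1{\sqrt{2\pi}}\int_x^\infty e^{-t^2/2}\,\mathrm dt\;\sim\;\frac{e^{-x^2/2}}{x\sqrt{2\pi}},\qquad x\to\infty. \tag{6}
$$

## III. Error Probability Bounds

The following lemma compares a transition probability with the corresponding pairwise error probability. Its first inequality is the usual half-space bound, also used in [8]. The second takes the place of the hypercube bound.

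**Lemma 1.** *For either detector, all $i\ne j$, and all $\sigma>0$,*

$$
0\le Q\left(\frac{\Delta_{ij}}{\sigma}\right)-T_{ij}(\sigma)\le C_{ij}\,e^{-d^2/(6\sigma^2)}, \tag{7}
$$

*where*

$$
\Delta_{ij}=\frac{\delta_{ij}}2+\frac{\sigma^2}{\delta_{ij}}\log\frac{q_i}{q_j},
\qquad
C_{ij}=\sum_{k\notin\{i,j\}}\left(\frac{q_jq_k}{q_i^2}\right)^{1/3}. \tag{8}
$$

*Proof:* See Appendix A.

Lemma 1 also controls the accuracy of the union bound

$$
U(\sigma)=\sum_i p_i\sum_{j\ne i}h_{ij}\,Q\left(\frac{\Delta_{ij}}{\sigma}\right).
$$

Multiply (7) by $p_ih_{ij}\le p_i$ and sum. Each ordered triple $(i,j,k)$ of distinct indices contributes to the resulting constant at most $p_i$ for ML, and at most $(p_ip_jp_k)^{1/3}\le(p_i+p_j+p_k)/3$ for MAP. Both bounds sum to $(M-1)(M-2)$. Hence, in all four cases and for every $\sigma>0$,

$$
0\le U(\sigma)-P(\sigma)\le(M-1)(M-2)\,e^{-d^2/(6\sigma^2)}. \tag{9}
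$$

The right-hand side does not depend on the dimension, the input distribution, or the labeling.

## IV. High-SNR Asymptotics of the SEP and BEP

### A. Main Results

We now state the main theorem of [8], under the same assumptions as there.

**Theorem 2.** *For any constellation and input distribution as in Section II, and in each of the four cases of Table I,*

$$
\lim_{\sigma\to0}\frac{P(\sigma)}{Q\bigl(\frac d{2\sigma}\bigr)}=B,
\qquad
B=\sum_i p_i\sum_{j:\,\delta_{ij}=d}h_{ij}w_{ij}. \tag{10}
$$

*Proof:* See Appendix B.

The comparison of the two detectors in [8] follows, and we include it for completeness. Superscripts indicate the detector.

**Corollary 3.** *Under the same assumptions, for the SEP and for the BEP,*

$$
\lim_{\sigma\to0}\frac{P^{\mathrm{map}}(\sigma)}{P^{\mathrm{ml}}(\sigma)}=\frac{B^{\mathrm{map}}}{B^{\mathrm{ml}}}\le1. \tag{11}
$$

*Equality holds if and only if $p_i=p_j$ whenever $\delta_{ij}=d$.*

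*Proof:* See Appendix C.

### B. Discussion

The lower bound in [8] holds below a noise threshold, depends on $N$, and is nontrivial only for pairs at distance $d$. Lemma 1 has one form for all pairs, dimensions, and noise levels, and its proof needs no information about the shape of the decision regions.

Lower bounds based on intersections of error events, such as those in [4] and [6], involve bivariate Gaussian probabilities. To take their limits, one must track two thresholds and the angle between two half-spaces. The geometric mean removes this step. It is symmetric in the three points, and the geometry enters only through the fact that their three mutual distances are at least $d$.

The exponent in (7) has a known counterpart in list decoding. The set that is discarded in the proof consists of outputs for which two other symbols score at least as high as the transmitted one. This is the error event of a decoder with list size two. The ratio $(1/6)/(1/8)=4/3$ is the worst-case asymptotic gain of such a decoder, found by Seshadri and Sundberg [13].

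The analysis of terms beyond first order is left open in [8], and Lemma 1 gives some information about them. By (7) and (16), $T_{ij}(\sigma)\sim Q(\Delta_{ij}/\sigma)$ as $\sigma\to0$ whenever $\delta_{ij}<2d/\sqrt3$. Every term of the union bound in this range of distances is thus asymptotically exact.

### C. Examples

**Example 1.** Let $(x_1,x_2,x_3)=(-d,0,d)$, with ML detection. Then

$$
T_{12}(\sigma)=Q\left(\frac d{2\sigma}\right)-Q\left(\frac{3d}{2\sigma}\right),\qquad T_{13}(\sigma)=Q\left(\frac{3d}{2\sigma}\right).
$$

The pairwise bound $Q(d/(2\sigma))$ on $T_{12}$ is asymptotically exact, whereas the pairwise bound $Q(d/\sigma)$ on $T_{13}$ is too large by an unbounded factor. The additive estimate (7) covers both pairs, which is why its proof needs no distinction between near and distant symbols.

**Example 2.** The constant $1/6$ in (7) and (9) cannot be increased. Take three equally likely points forming an equilateral triangle of side $d$ in the plane, and consider the SEP. By symmetry and inclusion–exclusion, $U-P$ is the probability that $\boldsymbol Y$ is farther from $\boldsymbol x_1$ than from both other points, given that $\boldsymbol x_1$ is sent.

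These outputs form a wedge of angle $2\pi/3$ that opens away from $\boldsymbol x_1$. Its apex is the centroid, at distance $d/\sqrt3$ from $\boldsymbol x_1$. In polar coordinates $(\sigma^2r,\theta)$ about the apex,

$$
U(\sigma)-P(\sigma)=\frac{\sigma^2}{2\pi}e^{-d^2/(6\sigma^2)}\int_{-\pi/3}^{\pi/3}\int_0^\infty r\exp\left(-\frac{rd\cos\theta}{\sqrt3}-\frac{\sigma^2r^2}2\right)\mathrm dr\,\mathrm d\theta .
$$

As $\sigma\to0$, the double integral tends to $6\sqrt3/d^2$ by monotone convergence. Therefore

$$
U(\sigma)-P(\sigma)\sim\frac{3\sqrt3\,\sigma^2}{\pi d^2}\,e^{-d^2/(6\sigma^2)}.
$$

## V. Conclusions

For a fixed finite constellation with fixed positive symbol probabilities, the high-SNR SEP and BEP of the MAP and ML symbol detectors follow from one comparison of exponents. Confusions between two nearest neighbors have exponential order $e^{-d^2/(8\sigma^2)}$, while the overcounting caused by a third symbol is $O(e^{-d^2/(6\sigma^2)})$. This proves the theorem of [8] in full and gives the finite-SNR estimate (9). The factor $(M-1)(M-2)$ in (9) was not optimized, and for large constellations the estimate is informative only at high SNR.

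## Appendix A: Proof of Lemma 1

Fix $i\ne j$ and let $\mathcal H=\{\boldsymbol y:g_j(\boldsymbol y)\ge g_i(\boldsymbol y)\}$. Taking logarithms shows that $\boldsymbol x_i+\boldsymbol Z\in\mathcal H$ if and only if $\langle\boldsymbol Z,\boldsymbol x_j-\boldsymbol x_i\rangle/\delta_{ij}\ge\Delta_{ij}$. This event has probability $Q(\Delta_{ij}/\sigma)$. Since $\mathcal R_j\subseteq\mathcal H$,

$$
Q\left(\frac{\Delta_{ij}}\sigma\right)-T_{ij}(\sigma)=\int_{\mathcal H\setminus\mathcal R_j}f(\boldsymbol y|\boldsymbol x_i)\,\mathrm d\boldsymbol y\;\ge0. \tag{12}
$$

Let $\boldsymbol y\in\mathcal H\setminus\mathcal R_j$. By (3), some $k$ satisfies $g_k(\boldsymbol y)>g_j(\boldsymbol y)\ge g_i(\boldsymbol y)$, and necessarily $k\notin\{i,j\}$. With $\bar{\boldsymbol x}_{ijk}=(\boldsymbol x_i+\boldsymbol x_j+\boldsymbol x_k)/3$, expanding the squares gives

$$
\sum_{\ell\in\{i,j,k\}}\|\boldsymbol y-\boldsymbol x_\ell\|^2
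=3\|\boldsymbol y-\bar{\boldsymbol x}_{ijk}\|^2+\frac{\delta_{ij}^2+\delta_{ik}^2+\delta_{jk}^2}{3}
\ge3\|\boldsymbol y-\bar{\boldsymbol x}_{ijk}\|^2+d^2. \tag{13}
$$

The smallest of three positive numbers is at most their geometric mean. Hence, by (1), (2), and (13),

$$
f(\boldsymbol y|\boldsymbol x_i)\le\frac{\bigl(g_i(\boldsymbol y)g_j(\boldsymbol y)g_k(\boldsymbol y)\bigr)^{1/3}}{q_i}
\le\left(\frac{q_jq_k}{q_i^2}\right)^{1/3}e^{-d^2/(6\sigma^2)}f(\boldsymbol y|\bar{\boldsymbol x}_{ijk}). \tag{14}
$$

The integrand in (12) is therefore at most the sum of the right-hand side of (14) over all $k\notin\{i,j\}$. Each $f(\cdot|\bar{\boldsymbol x}_{ijk})$ integrates to one over $\mathbb R^N$, which gives (7). ∎

## Appendix B: Proof of Theorem 2

Let $\sigma\to0$. By (8), $\Delta_{ij}/\sigma\sim\delta_{ij}/(2\sigma)$ and

$$
\frac{\Delta_{ij}^2}{2\sigma^2}=\frac{\delta_{ij}^2}{8\sigma^2}+\frac12\log\frac{q_i}{q_j}+O(\sigma^2). \tag{15}
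$$

Thus (6) gives

$$
Q\left(\frac{\Delta_{ij}}\sigma\right)\sim w_{ij}\,\frac{2\sigma\,e^{-\delta_{ij}^2/(8\sigma^2)}}{\delta_{ij}\sqrt{2\pi}},
\qquad
Q\left(\frac d{2\sigma}\right)\sim\frac{2\sigma\,e^{-d^2/(8\sigma^2)}}{d\sqrt{2\pi}}. \tag{16}
$$

Since $1/6>1/8$ and $C_{ij}$ does not depend on $\sigma$, the error term in (7) is $o\bigl(Q(d/(2\sigma))\bigr)$. Hence, by (7) and (16),

$$
\lim_{\sigma\to0}\frac{T_{ij}(\sigma)}{Q\bigl(\frac d{2\sigma}\bigr)}=
\begin{cases}w_{ij},&\delta_{ij}=d,\\0,&\delta_{ij}>d.\end{cases} \tag{17}
$$

Substituting (17) into the finite sum (5) gives (10). ∎

## Appendix C: Proof of Corollary 3

The limit follows from Theorem 2, because $B^{\mathrm{ml}}>0$. As in [8], averaging the terms $(i,j)$ and $(j,i)$ gives

$$
B^{\mathrm{ml}}-B^{\mathrm{map}}=\frac12\sum_{i,j:\,\delta_{ij}=d}h_{ij}\bigl(\sqrt{p_i}-\sqrt{p_j}\bigr)^2 .
$$

All $h_{ij}$ in this sum are positive, which proves the inequality and the condition for equality. ∎

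## References

[1] E. N. Gilbert, "A comparison of signalling alphabets," *Bell Syst. Tech. J.*, vol. 31, no. 3, pp. 504–522, 1952.

[2] L. H. Zetterberg and H. Brändström, "Codes for combined phase and amplitude modulated signals in a four-dimensional space," *IEEE Trans. Commun.*, vol. COM-25, no. 9, pp. 943–950, 1977.

[3] P. F. Swaszek, "A lower bound on the error probability for signals in white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 41, no. 3, pp. 837–841, 1995.

[4] G. E. Séguin, "A lower bound on the error probability for signals in white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, pp. 3168–3175, 1998.

[5] F. R. Kschischang and S. Pasupathy, "Optimal nonuniform signaling for Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 913–929, 1993.

[6] H. Kuai, F. Alajaji, and G. Takahara, "Tight error bounds for nonuniform signaling over AWGN channels," *IEEE Trans. Inf. Theory*, vol. 46, no. 7, pp. 2712–2718, 2000.

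[7] A. Alvarado, F. Brännström, E. Agrell, and T. Koch, "High-SNR asymptotics of mutual information for discrete constellations with applications to BICM," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, pp. 1061–1076, 2014.

[8] A. Alvarado, E. Agrell, and F. Brännström, "Asymptotic comparison of ML and MAP detectors for multidimensional constellations," arXiv:1607.01818, 2016.

[9] N. Zlatanov, "Beyond minimum distance: The optimal leading coefficient in the high-SNR error-probability expansion for AWGN spherical codes," arXiv:2608.25805, 2026.

[10] K. Matusita, "On the notion of affinity of several distributions and some of its applications," *Ann. Inst. Statist. Math.*, vol. 19, pp. 181–192, 1967.

[11] N. Merhav, "List decoding – random coding exponents and expurgated exponents," arXiv:1311.7298, 2013.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. New York: Wiley, 1968.

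[13] N. Seshadri and C.-E. W. Sundberg, "List Viterbi decoding algorithms with applications," *IEEE Trans. Commun.*, vol. 42, no. 2/3/4, pp. 313–323, 1994.
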